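# ON THE MINIMAX RISK OF ENTROPY ESTIMATION FOR HISTOGRAMS WITH UNKNOWN BINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The accuracy of entropy estimation for a histogram is well understood when the bins are given. In applications, they are usually unknown. We consider histograms with $D$ bins whose unknown cut-points lie on a grid of $N$ cells, and we determine the minimax risk up to universal constants for every $D$, $N$ and sample size $n$. For $D\le n\log n$, it is
$$\frac{D\log(eN/D)}{n\log n}+\frac{\log N}{\sqrt n}.$$
One explicit estimator attains this risk without knowing $D$, and it does so over the much larger class of densities with $D$ monotone pieces. No lower bound on the density is assumed. In the plane, we obtain the corresponding leading term for an unknown partition into $D$ rectangles, and we deduce the minimax rate for mutual information on grids of polynomial size.

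***Index Terms*—** Irregular histogram, entropy estimation, minimax risk, bias, variance, mutual information

## 1. INTRODUCTION

A histogram with bins of unequal widths can describe a spatially inhomogeneous signal with few parameters, which makes it a natural model for entropy estimation. Giurcăneanu, Luosto and Kontkanen [1] bounded the bias and the variance of the plug-in estimate for a fixed irregular partition. The bias has two parts: a discretization error and Miller's term $-(D-1)/(2n)$ [2]. They left aside the case in which the partition is not fixed, and they asked for better bounds and for extensions to higher dimensions.

For known bins, the problem is that of an alphabet with $D$ symbols. Following Valiant and Valiant [3], it was proved in [4, 5] that the minimax error has order $D/(n\log n)+(\log D)/\sqrt n$ when $D\lesssim n\log n$. Thus Miller's term can be reduced by a logarithmic factor. A similar gain holds for Lipschitz classes, where the bandwidth is fixed in advance [6].

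For unknown bins, these results can be applied to the $N$ cells of the grid, but then $N$ replaces $D$. The methods of [7, Ch. 7] and [8] select the cut-points from the data, with the aim of estimating the density. Multiplicative approximation of the entropy of a monotone law is studied in [9]. In [10], estimation of $L_1$ distances between $D$-modal laws is reduced to alphabets of size about $D\log N$, and it is observed that the analogous equivalence fails for entropy. To our knowledge, the minimax risk for unknown bins has not been determined.

We prove that its order is
$$r(n,D,N)=\frac{D_n\log(eN/D_n)}{n\log n}+\frac{\log N}{\sqrt n},\qquad D_n=\min\{D,\,n\log n\}.\tag{1}$$
In the leading term, the number of bins is replaced by the code length of the partition. If $\sqrt n\le D\le n$ and $N=D^2$, this term has order $D/n$, so no bias correction can improve on the order of Miller's term. Nevertheless, the risk does not increase when the density is only monotone, rather than constant, on each bin. We also obtain the leading term in two dimensions.

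Our estimator combines a dyadic factorization, as in [11], with the approximation approach of [4, 5]. Like the estimators in [12], it uses a damped power series. The new ingredient is a local correction whose bias vanishes wherever the density is flat, so the cut-points never have to be located. The lower bound adapts the moment matching of [4] to conceal the widths of the bins instead of their masses.

Section 2 contains the definitions. Bias and variance are treated in Sections 3 and 4, and the main theorem is proved in Section 5. Section 6 deals with the plane, Section 7 gives two examples, and Section 8 lists what remains open.

## 2. NOTATION AND DEFINITIONS

Logarithms are natural. The symbols $\lesssim$ and $\asymp$ hide universal constants, unless a subscript indicates a dependence.

**Density classes:** For $d\in\{1,2\}$, divide $[0,1]^d$ into $N^d$ equal *cells*. The class $\mathcal H_d(D,N)$ consists of the densities that are constant on each bin of some partition into at most $D$ grid intervals ($d=1$) or grid rectangles ($d=2$). The class $\mathcal M(D,N)\supset\mathcal H_1(D,N)$ consists of the densities on $[0,1]$ that are constant on cells and monotone on each piece of some partition into at most $D$ grid intervals.

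**Risk:** We observe $n$ independent points with law $P$, density $s_*$ and entropy $H_*=-\int s_*\log s_*$. For a class $\mathcal F$, put
$$\mathcal R_n(\mathcal F)=\inf_{\hat H}\ \sup_{s_*\in\mathcal F}\mathbb E|\hat H-H_*|.$$
In the classes above, $H_*\in[-d\log N,0]$. Hence, when proving upper bounds, we may assume that $n$ exceeds any fixed constant.

**Sampling model:** For upper bounds we make two further reductions. First, $N=2^J$. This is arranged by appending empty cells and rescaling, which adds at most two bins and shifts $H_*$ by a known amount.

Second, we observe two independent Poisson processes with intensity measure $\nu=nP$, called the *main* and the *pilot* sample. Indeed, two processes with intensity $\lfloor n/4\rfloor P$ can be generated from the data, except on an event of probability $e^{-cn}$. Neither reduction changes the order of our bounds.

**Chain rule:** A dyadic interval has *level* $j$ if its length is $2^{-j}$. For a dyadic interval $I$ of level $j<J$, let $a_I,b_I$ be the intensities of its two halves, and let $X_I,Y_I$ be their counts in the main sample. Put $\phi(\lambda)=\lambda\log\lambda$ and
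$$\nabla F(a,b)=F(a)+F(b)-2F\Big(\frac{a+b}2\Big).$$
Telescoping over the levels gives
$$nH_*=-\sum_I\nabla\phi(a_I,b_I).\tag{2}$$
The quantity $\nabla\phi(a,b)$ is $a+b$ times the Kullback-Leibler divergence of $\mathrm{Bernoulli}(a/(a+b))$ from a fair coin. Comparison with the $\chi^2$ divergence yields
$$0\le\nabla\phi(a,b)\le\frac{(a-b)^2}{a+b}\le a+b.\tag{3}$$

**Estimator of order $K$:** For real $K\ge1$, define the numbers $\alpha_x$ and the function $\mathcal E$ by
$$\mathcal E(\lambda)=e^{-\lambda}\Big(\frac{\sin\sqrt{K\lambda}}{\sqrt{K\lambda}}\Big)^4=e^{-\lambda}\sum_{x\ge0}\alpha_x\frac{\lambda^x}{x!}.$$
For integers $x\ge0$, let
$$\ell(x)=\sum_{i=1}^x\frac{1-\alpha_i}{i},\qquad g(x)=\sum_{i=0}^{x-1}\ell(i),\qquad \bar g(x)=\mathbb E\,g\big(\mathrm{Bin}(x,1/2)\big).$$
The local statistic and the entropy estimate are
$$T_K(x,y)=g(x)+g(y)-2\bar g(x+y),\qquad \hat H_K=-\frac1n\sum_IT_K(X_I,Y_I).$$
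The Taylor coefficients of $(\sin z)/z$ are dominated in absolute value by those of $e^z$. Therefore
$$\alpha_0=1,\qquad|\alpha_x|\le\frac{(16K)^x\,x!}{(2x)!}\le\frac{(8K)^x}{x!}.\tag{4}$$

## 3. BOUNDS FOR THE BIAS

The local bias is described by the function
$$B_K(\lambda)=\int_\lambda^\infty(1-\lambda/v)\,\mathcal E(v)\,\mathrm dv.$$

**Lemma 3.1.** *The function $B_K$ is decreasing, and $0\le B_K\le2/K$. If $X,Y$ are independent Poisson variables with means $a,b$, then $\mathbb E\,T_K(X,Y)=\nabla\phi(a,b)-\nabla B_K(a,b)$, where*
$$0\le\nabla B_K(a,b)\le\min\big\{\nabla\phi(a,b),\ |B_K(a)-B_K(b)|\big\}.\tag{5}$$

*Proof.* The first assertion follows from $0\le\mathcal E(\lambda)\le\min\{1,(K\lambda)^{-2}\}$. Let $G(\lambda)=\mathbb E\,g(Z)$, where $Z$ is Poisson with mean $\lambda$. Differentiating a Poisson expectation amounts to taking a forward difference, so
$$G''(\lambda)=\mathbb E\,\frac{1-\alpha_{Z+1}}{Z+1}=\frac{1-\mathcal E(\lambda)}{\lambda}=\phi''(\lambda)-B_K''(\lambda).$$
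Hence $G-\phi+B_K$ is affine, and both $G$ and $B_K$ are convex. By Poisson thinning, $\mathbb E\,T_K(X,Y)=\nabla G(a,b)$. This proves the identity and the inequalities $0\le\nabla B_K\le\nabla\phi$. The remaining inequality follows from the monotonicity of $B_K$. □

**Proposition 3.1.** *Let $s_*\in\mathcal M(D,N)$ with $D\le N$, and put $D'=\min\{D,nK\}$. Then*
$$0\le\mathbb E\hat H_K-H_*\lesssim\frac{D'\log(eN/D')}{nK}.$$

*Proof.* By (2), the bias is $n^{-1}\sum_I\nabla B_K(a_I,b_I)$. Fix a level $j$. Fewer than $D$ intervals of this level have a cut-point in their interior, and each contributes at most $2/K$. Within a monotone piece, the numbers $B_K(a_I),B_K(b_I)$, read from left to right, form a monotone sequence in $[0,2/K]$. By (5), the intervals inside that piece together contribute at most $2/K$. Thus
$$\sum_{I\text{ of level }j}\nabla B_K(a_I,b_I)\le\frac{4D}K.\tag{6}$$
The same sum is at most $2^{j+1}/K$, and by (3) it is at most $n$. It is therefore at most $4K^{-1}\min\{2^j,D'\}$. Summation over $j<J$ completes the proof. □

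**Remark 3.1** The estimator tolerates misspecification. Let $s_*$ be any density that is constant on cells, and let $s_M$ be its projection onto a partition $M$ into $D$ grid intervals. The terms $\nabla\phi(a_I,b_I)$ for which $I$ lies inside a bin add up to $nD_{KL}(s_*,s_{M'})\le nD_{KL}(s_*,s_M)$, where $M'$ is the coarsest dyadic refinement of $M$. So (5) gives
$$0\le\mathbb E\hat H_K-H_*\le D_{KL}(s_*,s_M)+C\,\frac{D\log(eN/D)}{nK}.$$
This parallels the decomposition in [1, Prop. 3.1], but one estimator satisfies it for all $M$ at once.

## 4. BOUNDS FOR THE VARIANCE

Increasing $K$ lowers the bias and raises the variance. The next lemma shows where the variance is affected. Call a pair $(a,b)$ *critical* if $a+b>K^{-2}$ and $\min\{a,b\}<43K$.

**Lemma 4.1.** *With $X,Y$ as in Lemma 3.1 and $\lambda=a+b$, we have*
$$\mathrm{Var}\,T_K(X,Y)\lesssim\lambda+e^{32K}\min\{1,\lambda\}\,\mathbf 1_{\{(a,b)\text{ critical}\}}.$$

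*Proof.* Given $(X,Y)$, draw $Z\sim\mathrm{Bin}(X+Y,1/2)$. Then $Z$ is Poisson with mean $\lambda/2$, and
$$T_K(X+1,Y)-T_K(X,Y)=\mathbb E[\ell(X)-\ell(Z)\mid X,Y].$$
The Poisson Poincaré inequality [13, Ch. 18] states that
$$\mathrm{Var}f(X,Y)\le a\,\mathbb E[f(X+1,Y)-f(X,Y)]^2+b\,\mathbb E[f(X,Y+1)-f(X,Y)]^2.$$
Together with Jensen's inequality, it gives
$$\mathrm{Var}\,T_K\le a\,\mathbb E[\ell(X)-\ell(Z)]^2+b\,\mathbb E[\ell(Y)-\ell(Z)]^2.\tag{7}$$

Suppose that $\lambda\le K^{-2}$. By (4), $|\ell(x)|\le4(8K)^x$. Also $\mathbb E(8K)^{2(X+Y)}\le e^{64}$, so (7) is $O(\lambda)$.

In general, put $c_K=\sum_{i\ge1}\alpha_i/i$. By (4), $|c_K|\le e^{8K}$ and
$$|\ell(x)+c_K-\log(1+x)|\le1+2^{-x}e^{16K}.$$
We have $\log^2v\le v+1/v$, $\mathbb E\frac{1+a}{1+X}\le2$ and $\mathbb E\,4^{-X}=e^{-3a/4}$. It follows that
$$\mathbb E[\ell(X)+c_K-\log(1+a)]^2\lesssim1+e^{32K-3a/4}.\tag{8}$$
The same inequality for the logarithm gives $a\log^2\frac{1+a}{1+\lambda/2}\lesssim\lambda$. Applying (8) to $X$, $Y$ and $Z$ in (7), we obtain
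$$\mathrm{Var}\,T_K\lesssim\lambda+e^{32K}\big(ae^{-3a/4}+be^{-3b/4}+\lambda e^{-3\lambda/8}\big).$$
The expression in parentheses is always $O(\min\{1,\lambda\})$. It is $O(\lambda e^{-32K})$ when $\min\{a,b\}\ge43K$. □

For the rest of the one-dimensional analysis, set
$$K=1+\frac{\log n}{320},$$
so that $e^{32K}\lesssim n^{0.1}$. The terms of $\hat H_K$ within one level are independent. Adding the standard deviations of the $J$ levels gives
$$\sqrt{\mathrm{Var}\,\hat H_K}\lesssim\frac Jn\sqrt{n+n^{0.1}\min\{n,N\}}.\tag{9}$$
This is sufficient when $N\le n^{0.9}$. On finer grids, long flat stretches of the density produce too many critical pairs. We use the pilot sample to lower the order on these stretches. Put
$$K_0=1+\frac{\log\log n}{64},\qquad\delta=(\log n)^{-2},\qquad t=\lceil0.1\log_2n\rceil,$$
and extend $s_*$ by zero outside $[0,1]$.

For a dyadic interval $U$, let $3U$ and $5U$ be the concentric closed intervals of three and five times its length. The five translates of $U$ that form $5U$ are its *sections*. We call $U$ *quiet* if the pilot counts of its sections lie in $2^t[K^{-2}/4,\,400K]$ and all their ratios are at most $1+\delta$.

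Set $K_I=K_0$ if $I$ has an ancestor $t$ levels above it and this ancestor is quiet. Otherwise set $K_I=K$. Let $\tilde H$ be the point of $[-\log N,0]$ nearest to $-n^{-1}\sum_IT_{K_I}(X_I,Y_I)$.

**Proposition 4.1.** *If $N>n^{0.9}$ and $s_*\in\mathcal M(D,N)$, then*
$$\mathbb E|\tilde H-H_*|\lesssim\frac{DJ}{n\log n}+\frac J{\sqrt n}.$$

*Proof.* (i) *The pilot sample.* Split $[0,1]$ into $n$ intervals of intensity one. Every subinterval of $[0,1]$ lies between two unions of consecutive such intervals whose intensities differ by at most 2. Apply Bernstein's inequality to the at most $n^2$ unions. With probability at least $1-1/n$, the pilot count of every interval $V$ is then within $C(\sqrt{\nu(V)\log n}+\log n)$ of $\nu(V)$.

The exceptional event adds at most $J/n$ to the risk, so we condition on a pilot sample outside it. The relative error of a count is $o(\delta)$ whenever the count or its mean exceeds $n^{0.05}$. For large $n$, we thus have:

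- **(Q1)** If $U$ is quiet, the intensities of its sections lie in $2^t[K^{-2}/8,\,800K]$, with ratios at most $1+2\delta$.
- **(Q2)** If these intensities lie in $2^t[K^{-2}/2,\,200K]$, with ratios at most $1+\delta/2$, then $U$ is quiet.

(ii) *Every point belongs to $3U$ for only $O(\log\log n)$ quiet intervals $U$.* Suppose that $U,U'$ are quiet, that $3U$ and $3U'$ intersect, and that $|U'|\le|U|/8$. Then $5U'$ is covered by two sections of $U$. By (Q1),
$$5\nu(U')\le2(1+2\delta)^2\nu(U),$$
so $\nu(U')\le\nu(U)/2$. The endpoints of the range in (Q1) have ratio $6400K^3$. Hence only $O(\log\log n)$ levels can occur for a given point, with at most four intervals on each level.

(iii) *Bias.* We bound $\sum_I\nabla B_{K_I}(a_I,b_I)$. By (6), the intervals with $K_I=K$ contribute at most $4DJ/K$.

Next, consider the quiet $U$ for which $3U$ contains a cut-point. If $U$ contains $D_U$ cut-points, the proof of (6) shows that its descendants $t$ levels below contribute at most $4(1+D_U)/K_0$. By (ii), the total is $O(D\log\log n/K_0)=O(D)$.

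For any other quiet $U$, we have $3U\subset[0,1]$, and $s_*$ is monotone on $3U$. Its values on $U$ therefore lie between its averages on the two adjacent sections. By (Q1), the descendants in question have $a_I,b_I\le400K$, with ratio at most $1+2\delta$. From (3) and (5),
$$\nabla B_{K_0}(a_I,b_I)\le\delta\,|a_I-b_I|.$$
For one level and one monotone piece, these bounds add up to at most $400K\delta$.

Since $J\gtrsim\log n$, all three contributions are $O(DJ/\log n)$.

(iv) *Critical pairs.* Let $m_j$ count the intervals $I$ of level $j$ such that $K_I=K$ and $(a_I,b_I)$ is critical. We claim that $m_j\lesssim Dn^{0.2}$. This is clear for $j<t$.

For $j\ge t$, let $F=n2^{-j}s_*$, and let $\bar F$ be $F$ clipped to $[K^{-2}/2,\,200K]$. Take an interval $I$ counted by $m_j$, and let $U$ be its ancestor $t$ levels above. On $I$, the function $F$ takes a value above $K^{-2}$ and a value below $86K$. If $\log\bar F$ oscillated by at most $\delta/4$ in the interior of $5U$, no clipping would occur there, and (Q2) would make $U$ quiet. So the oscillation exceeds $\delta/4$.

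The total variation of $\log\bar F$ is at most $(2D+1)\log(400K^3)$, and the intervals $5U$ of one level have bounded overlap. There are thus $O(D\log^3n)$ such ancestors. Each has $2^t$ descendants of level $j$, which proves the claim.

(v) *Variance.* Let $\pi_j$ be the total probability of the intervals of level $j$ with $K_I=K_0$. By (ii), $\sum_j\pi_j\lesssim\log\log n$. Since $e^{32K_0}\lesssim\sqrt{\log n}$, Lemma 4.1 bounds the conditional standard deviation, before clipping, by a constant times
$$\frac1n\sum_{j<J}\Big(n+n\pi_j\sqrt{\log n}+Dn^{0.3}\Big)^{1/2}\lesssim\frac J{\sqrt n}+\Big(\frac{J\sqrt{\log n}\,\log\log n}{n}\Big)^{1/2}+\frac{J\sqrt{Dn^{0.3}}}n.$$
The middle term is $O(J/\sqrt n)$. For the last term, use $\sqrt{Dn^{0.3}}\le D/\log n+n^{0.3}\log n$. Combining this with (iii) proves the proposition. □

## 5. THE MINIMAX RISK

The lower bound rests on the fact that a single observation does not reveal the width of the bin from which it came.

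**Proposition 5.1.** *For $d\in\{1,2\}$, $n\ge2$ and $2\le D\le N^d$, we have $\mathcal R_n(\mathcal H_d(D,N))\gtrsim r(n,D,N^d)$.*

*Proof.* (i) *The second term of (1).* Consider the two-bin histogram that gives mass $p$ to the points whose first coordinate is below $1/N$. For $p\ge2/3$, the derivative of its entropy is $\log\frac{1-p}{p}-\log(N-1)\le-\log N$. The sample laws for $p=2/3$ and $p=2/3+1/(10\sqrt n)$ have Kullback-Leibler divergence below $1/20$. Le Cam's two-point method gives the lower bound $c(\log N)/\sqrt n$.

This proves the proposition if $n$ is bounded or $D_n\le\sqrt n$. From now on, $n$ is large and $D_n>\sqrt n$.

(ii) *A signed measure.* Put $L=\lceil4\log n\rceil$, $\Lambda=L/12$ and $\tau=\Lambda/L^2$. By the extremal property of Chebyshev polynomials, every polynomial $f$ of degree at most $L$ satisfies
$$|f(0)|\le\Big(\frac{L+1}{L-1}\Big)^L\max_{[\tau,\Lambda]}|f|\le9\max_{[\tau,\Lambda]}|f|.$$
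By the Hahn-Banach and Riesz theorems, the functional $f\mapsto f(0)$ is represented by a signed measure on $[\tau,\Lambda]$ of total variation at most 9. Multiply this measure by $\tau/(9\lambda)$. The resulting measure $\sigma$ has total variation at most 1, and
$$\int\lambda\,\mathrm d|\sigma|\le\tau,\qquad\int\lambda\,\mathrm d\sigma=\frac\tau9,\qquad\int\lambda^k\,\mathrm d\sigma=0\quad(2\le k\le L).\tag{10}$$

(iii) *Two priors.* Let $q=\lfloor(D_n/8)^{1/d}\rfloor$, $m=q^d-1$ and $W=\lfloor N/q\rfloor^d$. Then $m\asymp D_n$ and $\log W\asymp\log(eN^d/D_n)$. Place a regular array of $q^d$ blocks, each of $W$ cells, in a corner of the grid. Give intensity $2n$ to a fixed cell of the last block.

For the other blocks $i=1,\dots,m$, independently draw $\lambda_i$ from $|\sigma|$, and let $\epsilon_i$ be the sign of $\sigma$ at $\lambda_i$. With the remaining probability, set $(\lambda_i,\epsilon_i)=(0,1)$. Under hypothesis $\theta\in\{-1,1\}$, the intensity $\lambda_i$ is placed as follows:

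- If $\epsilon_i=\theta$, it is spread uniformly over block $i$.
- Otherwise, it is put on one uniformly chosen cell of block $i$.

The intensity is zero elsewhere. Dividing it by $Z=2n+\sum_i\lambda_i$ gives a histogram with at most $5q^d+2\le D$ bins.

(iv) *The hypotheses cannot be distinguished.* Observe a Poisson process with this random intensity. The number of points in a block has the same law under both hypotheses. If there is exactly one point, it is uniform on the block in both cases. By (10), the total variation distance for one block is therefore at most
$$\sum_{x\ge2}\Big|\int e^{-\lambda}\frac{\lambda^x}{x!}\,\mathrm d\sigma\Big|\le\sum_{k>L}\frac{(2\Lambda)^k}{k!}\le2^{-L}.$$
For the whole process, it is at most $m2^{-L}=o(1)$.

(v) *The entropies are separated.* The entropy equals the Shannon entropy of the block probabilities, plus
$$\frac{\log W}{Z}\sum_{i:\,\epsilon_i=\theta}\lambda_i-d\log N.$$
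Its two prior means thus differ by $\Delta=\mathbb E[S/Z]\log W$, where $S=\sum_i\epsilon_i\lambda_i$. By (10), $\mathbb ES=m\tau/9$, $2n\le\mathbb EZ\le3n$ and $\mathrm{Var}\,Z\le m\tau\Lambda\le m$. Since $|S|\le Z$,
$$\Big|\mathbb E\frac SZ-\frac{\mathbb ES}{\mathbb EZ}\Big|\le\frac{\mathbb E|Z-\mathbb EZ|}{\mathbb EZ}\le\frac{\sqrt m}{2n}.$$
As $m\gtrsim\sqrt n$, we conclude that $\Delta\gtrsim m\log W/(n\log n)$.

Deleting a block of probability $p$ and renormalizing changes the entropy by at most $p\log(e/p)+pd\log N$. Here $p\le\Lambda/(2n)$ and $\log N\lesssim\log n\log W$, so the change is $O(n^{-1}\log^2n\log W)$. By the Efron-Stein inequality, the standard deviation of the entropy under either prior is $O(\sqrt m\,n^{-1}\log^2n\log W)=o(\Delta)$.

Suppose that some estimator had risk at most $\Delta/100$. With probability $1-o(1)$, the process has at least $n$ points. Apply the estimator to $n$ of them, chosen at random, and compare the result with the midpoint of the two prior means. By the Markov and Chebyshev inequalities, this test errs with probability at most $0.04+o(1)$ under each hypothesis. This contradicts (iv). □

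**Theorem 5.1.** *For all $n\ge2$ and $2\le D\le N$,*
$$\mathcal R_n(\mathcal H_1(D,N))\asymp\mathcal R_n(\mathcal M(D,N))\asymp r(n,D,N).$$
*The upper bound is attained by an estimator that does not depend on $D$.*

*Proof.* By Proposition 5.1, only the upper bound for $\mathcal M(D,N)$ remains. If $N\le n^{0.9}$, take $\hat H_K$ and apply Proposition 3.1 and (9).

If $N>n^{0.9}$, put $w=Jn^{-0.3}$, and let $\hat H$ be the point of $[\hat H_K-w,\hat H_K+w]$ nearest to $\tilde H$. By (9), $\mathrm{Var}\,\hat H_K\lesssim J^2n^{-0.9}$.

For $D\le n^{0.8}$, we have $J\asymp\log(eN/D)$ and
$$|\hat H-H_*|\le|\tilde H-H_*|+\big(|\hat H_K-H_*|-w\big)_+.$$
Since $(|v|-w)_+\le v^2/w$, Propositions 3.1 and 4.1 give
$$\mathbb E|\hat H-H_*|\le\mathbb E|\tilde H-H_*|+|\mathbb E\hat H_K-H_*|+\frac{\mathrm{Var}\,\hat H_K}w\lesssim r(n,D,N).$$

For $D>n^{0.8}$, we have $r(n,D,N)\gtrsim w$, because $x\log(eN/x)$ increases on $(0,N]$. The result now follows from $|\hat H-H_*|\le|\hat H_K-H_*|+w$, Proposition 3.1 and (9). □

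**Remark 5.1** For $D=N\le n\log n$, we recover the rate of [4, 5]. Note that a density in $\mathcal M(D,N)$ may take $N$ distinct values. Even so, the risk contains no term for approximating it by a histogram with fewer bins.

## 6. THE TWO-DIMENSIONAL CASE

In the plane, a side of a bin can cross many dyadic squares of the same level, so (6) has no direct analogue. We construct instead a statistic whose bias arises only at the corners of the bins.

Let $R$ be a product of dyadic intervals of levels $j,k<J$. The intensities of its four quadrants form a $2\times2$ table. Define
$$\square F(R)=\sum_aF(a)-2\sum_bF(b/2)+2F\big(\nu(R)/2\big)+\sum_c\big[2F(c/2)-F(c)\big],\tag{11}$$
where $a$ runs over the four entries, $b$ over the four row and column sums, and $c$ over the two diagonal sums. Direct substitution shows that $\square F(R)=0$ in each of the following cases:

- $F$ is affine;
- the two rows are identical, or the two columns are identical;
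- at most one entry is nonzero.

Moreover, $2\phi(v/2)=\phi(v)-v\log2$ implies that
$$\square\phi(R)=\sum_a\phi(a)-\sum_b\phi(b)+\phi(\nu(R)).$$
Telescoping in $j$ and $k$ shows that the mutual information between the two coordinates is
$$\mathrm{MI}=\frac1n\sum_R\square\phi(R).\tag{12}$$

Let $K\ge1$ be arbitrary again, and put $\tilde g(x)=g(x)+B_K(0)\alpha_x$. By the proof of Lemma 3.1, the Poisson expectation of $\tilde g$ equals $\phi+\beta$ up to an affine function, where
$$\beta=B_K(0)\,\mathcal E-B_K.$$
Define $T_R$ from (11) as follows. For a union of quadrants with intensity $v$ and count $X$, replace $F(v)$ by $\tilde g(X)$, and replace $F(v/2)$ by $\mathbb E[\tilde g(\mathrm{Bin}(X,1/2))\mid X]$. Then $\mathbb E\,T_R=\square\phi(R)+\square\beta(R)$.

To control the bias, let
$$\omega(u)=\min\{u^{-1/2},u^{-3/2}\},\qquad\psi(u)=\min\{u^{1/2},u^{-1/2}\}.$$
For any rectangle $Q$, write $u_Q=K\nu(Q)$. If $Q$ is a quadrant of $R$, write $Q^+=R$ and
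$$\kappa(Q)=\omega(u_Q)\min\{u_Q,\ u_{Q^+}-u_Q\},$$
with $\kappa(Q)=0$ when $u_Q=0$. Since $\omega$ decreases and $\omega(2u)\ge\omega(u)/3$,
$$\kappa(Q)\le\psi(u_Q)\le1,\qquad\kappa(Q)\le3\int_{u_Q}^{u_{Q^+}}\omega(u)\,\mathrm du.\tag{13}$$

**Lemma 6.1.** *We have $K|\square\beta(R)|\lesssim\sum_{Q:\,Q^+=R}\kappa(Q)$.*

*Proof.* We have $B_K'(\lambda)=-\int_\lambda^\infty\mathcal E(v)\,\mathrm dv/v$ and $|\mathcal E'(\lambda)|\lesssim K\min\{1,(K\lambda)^{-2}\}$. Hence $|\beta'(\lambda)|\lesssim\omega(K\lambda)$. As $\beta$ vanishes at zero and at infinity, integration gives $K|\beta(\lambda)|\lesssim\psi(K\lambda)$.

Let $Q_1$ be a quadrant of largest intensity. Setting the other three entries to zero makes $\square\beta$ vanish, so it suffices to bound the resulting change of each term in (11).

A term that does not involve $Q_1$ is $O(\psi(u_Q)/K)$, where $Q$ is the heaviest quadrant that it involves. For this quadrant, $\psi(u_Q)=\kappa(Q)$. A term that involves $Q_1$ changes by $O(\omega(u_{Q_1}/2)(u_R-u_{Q_1})/K)$. This is $O(\kappa(Q_1)/K)$, because $u_R-u_{Q_1}\le3u_{Q_1}$. □

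A corner can lie in about $J^2$ dyadic rectangles. The next result shows that the total bias has only one logarithmic factor.

**Proposition 6.1.** *If $s_*\in\mathcal H_2(D,N)$ and $D\le N^2$, then*
$$\sum_R|\square\beta(R)|\lesssim\frac{D\log(eN^2/D)}K.$$

*Proof.* (i) *Large rectangles.* Put $m=\lfloor\log_2D\rfloor$ and $\Gamma=2J-m+1\asymp\log(eN^2/D)$. The number of rectangles $R$ with $j+k\le m$ is at most $\sum_{i\le m}2^i(2J-i)\lesssim D\Gamma$, and each contributes $O(1/K)$. We may therefore restrict attention to $j+k>m$. Then each of $j$, $k$ and $j-k$ takes $O(\Gamma)$ values.

(ii) *Rectangles without corners.* A *corner* is one of the at most $4D$ vertices of the bins. A bin *meets* a rectangle if their intersection has positive area. It *spans* the rectangle horizontally if, in addition, its horizontal projection contains that of the rectangle. Vertical spanning is defined likewise.

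If a rectangle has no corner in its interior, every bin that meets it spans it in some direction. Two distinct bins cannot span it in different directions, since they would overlap. So all these bins span it in a common direction, and $s_*$ depends on only one coordinate there. For such a rectangle $R$, we have $\square\beta(R)=0$.

By Lemma 6.1, it remains to prove that $\sum\kappa(Q)\lesssim D\Gamma$, where the sum is over the $Q$ such that $Q^+$ has a corner in its interior.

(iii) *Quadrants with an interior corner.* Fix a corner and a value of $j-k$. The corresponding rectangles $Q$ form a chain under $Q\mapsto Q^+$, so the intervals $(u_Q,u_{Q^+})$ are disjoint. By (13), they contribute at most $3\int_0^\infty\omega=12$. The total over all corners and all values of $j-k$ is $O(D\Gamma)$.

(iv) *The other quadrants.* Write $Q=I\times V$, and let $V^+$ be the parent of $V$. Let $\mathcal A_V$ be the set of bins with a horizontal side whose ordinate is interior to $V^+$. Call $Q$ *horizontal* if every bin that meets $Q$ spans it horizontally and belongs to $\mathcal A_V$. Define *vertical* quadrants by exchanging the coordinates.

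Every remaining $Q$ is of one of these two types. If several bins meet $Q$, then by (ii) they span it in a common direction and none spans it in the other, which gives the claim. If a single bin contains $Q$, it does not contain $Q^+$. It therefore fails to span $Q^+$ in some direction, and the claim follows again. By symmetry, it suffices to treat horizontal quadrants.

Fix $V$, and let $\mathcal X$ be the set of abscissas of the vertical sides of the bins in $\mathcal A_V$. The function
$$h(x)=Kn\int_Vs_*(x,y)\,\mathbf 1_{\{(x,y)\in\bigcup\mathcal A_V\}}\,\mathrm dy$$
is a step function with jumps only in $\mathcal X$. If $Q=I\times V$ is horizontal, then $h$ equals $u_Q/|I|$ throughout the interior of $I$.

The corner inside $Q^+$ supplies a point of $\mathcal X$ within distance $|I|$ of $I$. Assign $Q$ to a point $z\in\mathcal X$ nearest to $I$. Then $u_Q$ equals $h(z-)|I|$ or $h(z+)|I|$. For each level of $I$, at most four quadrants are assigned to $z$. Furthermore,
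$$\sup_{v\ge0}\ \sum_{i\in\mathbb Z}\psi(v2^{-i})<\infty.$$
By (13), the horizontal quadrants with this $V$ contribute $O(|\mathcal X|)=O(|\mathcal A_V|)$. The sum of $|\mathcal A_V|$ over one level is at most $4D$, and there are $O(\Gamma)$ levels. □

**Theorem 6.1.** *For $0<\varepsilon<1/2$, $n\ge2$ and $2\le D\le N^2$,*
$$r(n,D,N^2)\lesssim\mathcal R_n(\mathcal H_2(D,N))\lesssim_\varepsilon\frac{D\log(eN^2/D)}{n\log n}+\frac{\log^2N}{n^{1/2-\varepsilon}}.$$
*The upper bound also holds for estimating $\mathrm{MI}$, and the estimators do not depend on $D$. In particular, if $n^{1/2+3\varepsilon}\le D\le n\log n$ and $\log N\le n^\varepsilon$, then*
$$\mathcal R_n(\mathcal H_2(D,N))\asymp_\varepsilon\frac{D\log(eN^2/D)}{n\log n}.$$

*Proof.* The lower bound is Proposition 5.1. Take $K=1+\varepsilon(\log n)/16$, and estimate $\mathrm{MI}$ by $n^{-1}\sum_RT_R$. The bias is bounded by (12) and Proposition 6.1.

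Up to its coefficient, each term of $T_R$ is $\tilde g(X)$ or a conditional expectation of $\tilde g(X)$, where $X$ is Poisson with mean at most $\nu(R)\le n$. The Poincaré inequality, (4) and (8) give
$$\mathrm{Var}\,T_R\lesssim\nu(R)\big(e^{32K}+\log^2n\big).$$
For fixed $(j,k)$, the variables $T_R$ are independent. Adding $J^2$ standard deviations, we find that the standard deviation of the estimate is $O_\varepsilon(J^2n^{\varepsilon-1/2})$.

Both marginals of $s_*$ are histograms with at most $\min\{D,N\}$ bins. By Theorem 5.1, their entropies can be estimated within the asserted bound. Their sum minus $\mathrm{MI}$ is $H_*$. The last assertion follows by comparing the two terms, using $\log N\lesssim\log n\cdot\log(eN^2/D)$ for $D\le n\log n$. □

## 7. EXAMPLES

**Densities without a grid:** Let $2\le D\le n$ and $A\ge n^2$. Consider all densities on $[0,1]$ that are bounded by $A$ and have at most $D$ monotone pieces, with arbitrary cut-points. The minimax risk over this class has order
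$$\Big(\frac D{n\log n}+\frac1{\sqrt n}\Big)\log A.$$
The lower bound holds because the class contains $\mathcal H_1(D,\lfloor A\rfloor)$.

For the upper bound, take $N=\lceil A\rceil^2$, and let $\bar s\in\mathcal M(2D,N)$ be the cellwise average of $s_*$. Our estimator uses only cell counts, so Theorem 5.1 applies to $\bar s$. On each cell,
$$\int s_*\log\frac{s_*}{\bar s}\le\int s_*\frac{s_*-\bar s}{\bar s}\le\frac{\sup s_*-\inf s_*}N.$$
The two entropies therefore differ by at most $2DA/N\le2D/n^2$. The upper bound covers, for instance, piecewise polynomial densities bounded by $A$ with $k$ pieces of degree $p\ge1$ and free knots, for which $D=kp$.

**Mutual information:** Fix $0<\gamma<1/4$, and suppose that $n^{1/2+\gamma}\le D\le n$ and $D^{1/2+\gamma}\le N\le D^{1/\gamma}$. For large $n$, the minimax risk for $\mathrm{MI}$ over $\mathcal H_2(D,N)$ has order $D/n$, with constants depending on $\gamma$.

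The upper bound follows from Theorem 6.1. For the lower bound, consider histograms with $D-2$ bins on a corner subgrid of side $\lceil D^{1/2+\gamma}\rceil$. By Theorem 5.1, their marginal entropies can be estimated with error $o(D/n)$. By Proposition 5.1, the risk for their joint entropy is at least $c_\gamma D/n$. The same order must therefore hold for $\mathrm{MI}$.

## 8. CONCLUSION

We have determined how accurately the entropy of a one-dimensional histogram can be estimated when its bins are unknown. The leading term is the code length of the partition divided by $n\log n$, and it is attained without selecting a partition. The same rate holds for piecewise monotone densities and, in the range stated in Theorem 6.1, for planar histograms.

Our two-dimensional bounds do not match when $D$ is of order $\sqrt n$ or smaller. The counting argument of Proposition 6.1 is planar, and dimensions three and higher remain open. The constants were chosen to simplify the proofs, and the estimators have not been evaluated numerically.
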